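# A Short Analysis of Projection-Free Multi-level Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Frank-Wolfe gap guarantee of Jiang et al. (2026a) for stochastic constrained multi-level compositional optimization. The proof rests on one lemma: a STORM estimator whose input moves slowly is accurate, and it moves slowly itself. We apply this lemma to each level in turn and then to the gradient. This recovers both the constant-batch and the large-batch rates, with no large initial batch and no smallness condition on the momentum parameter. We also examine a condition that the original proof uses without stating it, namely that the Jacobian noise is independent of the function-value noise. Without this condition, we show that the large-batch guarantee remains true and the constant-batch guarantee is false.

## 1 Introduction

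We consider the problem
$$\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x),$$
where $\mathcal X$ is compact and convex. Each level is observed through a stochastic first-order oracle (SFO), which returns unbiased estimates $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. The constraint set is accessed through a linear minimization oracle (LMO). As $F$ may be non-convex, accuracy is measured by the Frank-Wolfe gap
$$\mathcal F(x)=\max_{z\in\mathcal X}\langle x-z,\nabla F(x)\rangle .$$

The main theorem of Jiang et al. (2026a, Theorem 1), which goes back to Jiang et al. (2024), concerns their PMVR-v1 algorithm. It states that the expected gap falls below $\epsilon$ in $\mathcal O(\epsilon^{-3})$ iterations with constant batches, and in $\mathcal O(\epsilon^{-2})$ iterations with batches of order $\epsilon^{-1}$.

Their proof uses five lemmas, one of which relies on Jiang et al. (2022). The gradient error, the function-value errors and the estimator increments are treated separately, and are summed over time and levels. The resulting inequalities bound errors by increments and increments by errors. A weighted combination and a restriction on the momentum parameter are then needed to close this loop.

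The loop can be avoided. A Frank-Wolfe step has length at most $\eta D$, however poor the estimates are, and each level depends on the lower ones only through its input. The levels can therefore be settled one at a time. Our contributions are as follows.

1. We prove both parts of the theorem from a single tracking lemma, treating the gradient as one more level (**Theorem 1**). Appendix A contains the entire proof.
2. We determine what happens when function values and Jacobians share their noise, a case that the original statement allows but its proof does not cover (**Theorem 2**). The large-batch claim survives, and the constant-batch claim has a counterexample. This part is not used in Theorem 1.

Table 1 compares the two analyses.

**Table 1:** Proofs of the Frank-Wolfe gap guarantee for PMVR-v1.

| Analysis | Lemmas | Error bounds | Momentum $\alpha$ | Initial batch |
|---|---|---|---|---|
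| Jiang et al. (2026a) | five, coupled | time-averaged | below a problem-dependent threshold | $\Omega(\epsilon^{-1})$ |
| **Theorem 1** | one | at every iteration | any value in $(0,1]$ | any size |

## 2 Related Work

We review the closest results and identify the ideas that we borrow.

### 2.1 Stochastic Multi-Level Compositional Optimization

Zhang and Xiao (2021) obtained $\mathcal O(\epsilon^{-3})$ sample complexity by nesting SPIDER estimators. Their analysis bounds the step length and studies an estimator for a general map, and we adopt both ideas. Jiang et al. (2022) reached the same rate with constant batches through the STORM estimator of Cutkosky and Orabona (2019). A STORM error bound for a general map appears in the two-level work of Yuan and Hu (2020).

Induction over levels on errors and increments is used for momentum estimators by Jiang et al. (2026a, Appendix D; 2026b). Unrolling the error recursion is standard for normalized methods (Cutkosky and Mehta, 2020; Liu et al., 2023). Our proof combines these two devices in a lemma whose conclusion supplies the hypothesis of its next application.

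Independence between value and Jacobian noise is assumed explicitly by Balasubramanian et al. (2022) and by Xiao et al. (2022, Assumption 3(c)). Zhang and Xiao (2021) draw separate batches for the two purposes. For shared samples we use the replace-one technique of algorithmic stability (Bousquet and Elisseeff, 2002). A related bias, inversely proportional to the batch size, is studied for single-level minibatch-prox in arXiv:2612.46078.

### 2.2 Stochastic Projection-Free Algorithms

For one level, the large-batch and constant-batch rates are due to Yurtsever et al. (2019) and Zhang et al. (2020), respectively. Akhtar et al. (2021) treated two levels, and Xiao et al. (2022) treated any number of levels under the gradient mapping criterion. More recently, Chayti and Fakhouri (2026) combined bounded Frank-Wolfe steps with unrolled recursions for a two-level problem with a deterministic non-smooth outer function. The descent argument that ends our proof is the usual one (Reddi et al., 2016), and is also the one used by Jiang et al. (2026a).

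## 3 Variance Reduction for Non-convex Multi-level Objectives

We state the assumptions, recall the algorithm, and then give its guarantees.

### 3.1 Assumptions

Let $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ with $d_K=1$, and let $\nabla f_i$ be the transposed Jacobian. We write $|\cdot|$ for the Euclidean norm of a vector or the spectral norm of a matrix. For a random $Z$, we write
$$\|Z\|=(\mathbb E|Z|^2)^{1/2}.$$
The following are the assumptions of Jiang et al. (2026a).

**Assumption 1.** The set $\mathcal X$ is closed and convex with diameter at most $D$, and $F(x_1)-\min_{\mathcal X}F\le\Delta_F$.

**Assumption 2.** Each $f_i$ is $L_f$-Lipschitz and each $\nabla f_i$ is $L_J$-Lipschitz.

**Assumption 3.** Samples at different levels are independent. The estimates $f_i(y;\xi)$ and $\nabla f_i(y;\xi)$ are unbiased, with
$$\|f_i(y;\xi)-f_i(y)\|\le\sigma,\qquad \|\nabla f_i(y;\xi)-\nabla f_i(y)\|\le\sigma_J .$$

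**Assumption 4.** For all $y,y'$,
$$\|f_i(y;\xi)-f_i(y';\xi)\|\le L_f|y-y'|,\qquad \|\nabla f_i(y;\xi)-\nabla f_i(y';\xi)\|\le L_J|y-y'| .$$

**Remark:** As in the original analysis, Assumptions 3 and 4 hold at all arguments, since the inner estimates need not lie in $\mathcal X$. By Jensen's inequality, they imply Assumption 2 on the whole space.

### 3.2 Results for Frank-Wolfe Gap

For a tuple $y=(y^0,\dots,y^{K-1})$ and samples $\zeta=(\zeta^1,\dots,\zeta^K)$, define
$$G(y;\zeta)=\nabla f_1(y^0;\zeta^1)\cdots\nabla f_K(y^{K-1};\zeta^K).$$
At iteration $t$, let $\hat f_{i,t}$ be the average of $f_i(\cdot;\xi_t^{i,j})$ over a fresh i.i.d. batch indexed by $j$. Let $\hat G_t$ be the corresponding average of $G(\cdot;\zeta_t^j)$. The batch size is $B_0$ at $t=1$ and $B_1$ afterwards.

Fix $\eta,\alpha\in(0,1]$ and put $\beta=1-\alpha$. Write $u_t^0=x_t$ and $U_t=(u_t^0,\dots,u_t^{K-1})$. PMVR-v1 starts from $x_1\in\mathcal X$, $u_1^i=\hat f_{i,1}(u_1^{i-1})$ and $v_1=\hat G_1(U_1)$. For $t\ge2$ it computes
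$$u_t^i=\beta u_{t-1}^i+\hat f_{i,t}(u_t^{i-1})-\beta\hat f_{i,t}(u_{t-1}^{i-1}),\qquad i=1,\dots,K,\tag{1}$$
$$v_t=\beta v_{t-1}+\hat G_t(U_t)-\beta\hat G_t(U_{t-1}).\tag{2}$$
Every iteration ends with
$$z_t\in\arg\min_{z\in\mathcal X}\langle z,v_t\rangle,\qquad x_{t+1}=x_t+\eta(z_t-x_t).$$
The output is $x_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run.

**Sampling convention.** Jiang et al. (2026a) use the same symbol for the samples in (1) and (2). However, the second lemma of their Appendix A treats $\hat G_t(U_t)$ as unbiased for $\prod_i\nabla f_i(u_t^{i-1})$, although $U_t$ depends on the samples in (1). This step is justified under *separate sampling*, meaning that the $\zeta$'s are independent of the $\xi$'s.

Separate sampling holds automatically when the oracle's value noise and Jacobian noise are independent. For any other oracle, it is obtained by drawing a second batch. We adopt it here, and Section 3.3 shows that part (i) below is false without it.

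**Theorem 1.** *Under Assumptions 1–4, for all $\eta,\alpha\in(0,1]$ and $B_0,B_1,T\ge1$, PMVR-v1 with separate sampling satisfies*
$$\mathbb E[\mathcal F(x_\tau)]\le\frac{\Delta_F}{\eta T}+C\left(\eta+\frac1{\alpha T}+\frac{\eta+\alpha}{\sqrt{\alpha B_1}}\right),\tag{3}$$
*where $C$ depends only on $K,D,L_f,L_J,\sigma,\sigma_J$. In particular, $\mathbb E[\mathcal F(x_\tau)]\le\epsilon$ is reached*

*(i) in $\mathcal O(\epsilon^{-3})$ iterations, with any $B_1\ge1$ and $\eta=\alpha=\Theta(\epsilon^2)$;*

*(ii) in $\mathcal O(\epsilon^{-2})$ iterations, with $B_1=\Omega(\epsilon^{-1})$ and $\eta=\alpha=\Theta(\epsilon)$.*

**Remark:** Taking $B_1=\Theta(1)$ in (i) or $B_1=\Theta(\epsilon^{-1})$ in (ii) gives $\mathcal O(\epsilon^{-3})$ SFO calls. The LMO complexities are $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-2})$, respectively. In both cases $B_0=1$ suffices, and the parameters chosen in the proof depend on $T$ alone.

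### 3.3 Results for Shared Samples

We next consider *shared sampling*, where $\zeta_t^j=(\xi_t^{1,j},\dots,\xi_t^{K,j})$ and the two kinds of noise may be correlated.

**Theorem 2.** *For PMVR-v1 with shared sampling, the following hold.*

*(a) Under Assumptions 1–4, bound (3) holds with the extra term $C(\eta+\alpha)/(\alpha B_1)$. Hence part (ii) of Theorem 1 remains true.*

*(b) For each fixed $B_1$, there is a two-level problem satisfying Assumptions 1–4, with constants independent of $B_1$, for which*
$$\mathbb E[\mathcal F(x_\tau)]\to\frac1{2B_1}\qquad(\epsilon\to0)$$
*whenever $\eta,\alpha=\Theta(\epsilon^2)$ and $T=\Theta(\epsilon^{-3})$, for any choice of $B_0$.*

**Remark:** For $\eta=\alpha$, sharing samples adds $\mathcal O(1/B_1)$ to the bound, and (b) shows that this order is attained. Together, Theorems 1 and 2 settle both parts of the original statement under both sampling conventions.

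## 4 Conclusion

The Frank-Wolfe gap guarantees for PMVR-v1 follow from one property of STORM: slow movement passes from its input to its output. This lets a single-level argument run through any number of levels. With constant batches, the value and Jacobian samples should be drawn separately. With batches of order $\epsilon^{-1}$, they may be shared.

## Appendix A. Proof of Theorem 1

Updates (1) and (2) have the same form, so we analyze that form once.

**Lemma 3.** *Let $\phi(y;\xi)$ be a random vector with mean $\phi(y)$, where $y$ ranges over a normed space. Suppose that*
$$\|\phi(y;\xi)-\phi(y)\|\le s,\qquad\|\phi(y;\xi)-\phi(y';\xi)\|\le\ell|y-y'| .$$
*For $t\ge2$, let*
$$w_t=\beta w_{t-1}+\hat\phi_t(y_t)-\beta\hat\phi_t(y_{t-1}),$$
*where $\hat\phi_t$ averages $B$ i.i.d. samples that are independent of $(y_1,\dots,y_t,w_1,\dots,w_{t-1})$. Put $e_t=w_t-\phi(y_t)$. If $\|e_1\|\le s$ and $\|y_t-y_{t-1}\|\le\gamma$ for all $t\ge2$, then with $r=\alpha s+\ell\gamma$,*
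$$\|e_t\|\le\beta^{t-1}s+\frac r{\sqrt{\alpha B}}\quad(t\ge1),\qquad\|w_t-w_{t-1}\|\le3r\quad(t\ge2).$$

**Proof.** Let $\delta(y;\xi)=\phi(y;\xi)-\phi(y)$. Then $n_t:=e_t-\beta e_{t-1}$ is the batch average of
$$\big[\delta(y_t;\xi)-\delta(y_{t-1};\xi)\big]+\alpha\,\delta(y_{t-1};\xi).\tag{4}$$
Centering does not increase a second moment, so (4) has $\|\cdot\|$-norm at most $\ell\gamma+\alpha s=r$.

Given $(y_1,\dots,y_t,w_1,\dots,w_{t-1})$, the $B$ terms (4) are independent and centered, and $n_2,\dots,n_{t-1}$ are determined. Hence $\|n_t\|\le r/\sqrt B$, and the $n_t$ are pairwise orthogonal. The first claim follows from
$$e_t=\beta^{t-1}e_1+\sum_{k=2}^t\beta^{t-k}n_k,\qquad\sum_{k\ge0}\beta^{2k}\le\frac1\alpha .$$

In particular, $\alpha\|e_{t-1}\|\le\alpha s+r$. Since $\phi$ is $\ell$-Lipschitz by Jensen's inequality,
$$\|w_t-w_{t-1}\|=\|\phi(y_t)-\phi(y_{t-1})-\alpha e_{t-1}+n_t\|\le\ell\gamma+(\alpha s+r)+r=3r.\qquad\blacksquare$$

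We now prove the theorem. The symbol $\lesssim$ hides factors depending only on $K,D,L_f,L_J,\sigma,\sigma_J$. Tuples carry the norm $|y|=\sum_i|y^i|$, and we set
$$h=\eta+\alpha,\qquad\rho_t=\beta^{t-1}+\frac h{\sqrt{\alpha B_1}} .$$

**Step 1: function values.** The Frank-Wolfe update gives $\|u_t^0-u_{t-1}^0\|\le\eta D$. For $i=1,\dots,K$ in turn, apply Lemma 3 to (1) with $y_t=u_t^{i-1}$, $s=\sigma$ and $\ell=L_f$. The independence hypothesis holds because the level-$i$ batch can be drawn after $u_t^{i-1}$ is computed. The initial error is at most $\sigma/\sqrt{B_0}\le\sigma$. Each application provides the increment bound needed by the next, so
$$\|u_t^i-u_{t-1}^i\|\lesssim h,\qquad\|u_t^i-f_i(u_t^{i-1})\|\lesssim\rho_t .\tag{5}$$

**Step 2: the gradient.** The factors of $G(y;\zeta)$ are independent, and each has $\|\cdot\|$-norm at most $M=L_f+\sigma_J$. Thus its mean is $G(y)=\prod_i\nabla f_i(y^{i-1})$, and
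$$\|G(y;\zeta)\|\le M^K,\qquad\|G(y;\zeta)-G(y';\zeta)\|\le L_JM^{K-1}|y-y'|,\tag{6}$$
where the second bound follows by changing one factor at a time. By (5), $\|U_t-U_{t-1}\|\lesssim h$. Under separate sampling, Lemma 3 applies to (2) with $y_t=U_t$, $s=M^K$ and $\ell=L_JM^{K-1}$. It gives
$$\|v_t-G(U_t)\|\lesssim\rho_t .\tag{7}$$

**Step 3: the chain rule.** Let $Y^0(x)=x$, $Y^i=f_i\circ Y^{i-1}$ and $Y=(Y^0,\dots,Y^{K-1})$, so that $\nabla F=G\circ Y$. Both $G$ and $Y$ are Lipschitz, so $F$ is $L_F$-smooth with $L_F\lesssim1$. Moreover,
$$|u_t^i-Y^i(x_t)|\le|u_t^i-f_i(u_t^{i-1})|+L_f|u_t^{i-1}-Y^{i-1}(x_t)| .$$
Starting from $u_t^0=Y^0(x_t)$ and using (5), we obtain
$$\|G(U_t)-\nabla F(x_t)\|\lesssim\|U_t-Y(x_t)\|\lesssim\rho_t .\tag{8}$$

**Step 4: descent.** Let $z_t^\star$ attain the maximum in $\mathcal F(x_t)$. Since $\langle v_t,z_t-z_t^\star\rangle\le0$,
$$\langle\nabla F(x_t),z_t-x_t\rangle=-\mathcal F(x_t)+\langle\nabla F(x_t),z_t-z_t^\star\rangle\le-\mathcal F(x_t)+D|v_t-\nabla F(x_t)| .$$
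Smoothness then gives
$$F(x_{t+1})\le F(x_t)-\eta\mathcal F(x_t)+\eta D|v_t-\nabla F(x_t)|+\tfrac12L_F\eta^2D^2 .$$
Summing over $t$ and taking expectations,
$$\mathbb E[\mathcal F(x_\tau)]\le\frac{\Delta_F}{\eta T}+\frac{L_FD^2\eta}2+\frac DT\sum_{t=1}^T\mathbb E|v_t-\nabla F(x_t)| .\tag{9}$$
By (7) and (8), the $t$-th summand is $\lesssim\rho_t$. As $\sum_t\beta^{t-1}\le1/\alpha$, this proves (3).

For (i), take $\eta=\alpha=T^{-2/3}$, which makes (3) at most $(\Delta_F+4C)T^{-1/3}$. For (ii), take $\eta=\alpha=T^{-1/2}$ and $B_1\ge\sqrt T$, which makes it at most $(\Delta_F+4C)T^{-1/2}$. In each case, choose the least $T$ for which the bound is at most $\epsilon$. $\blacksquare$

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Write $B=B_1$ and $e_t=v_t-G(U_t)$. Appendix A uses separate sampling only for (7), and (9) needs only a first moment. It therefore suffices to prove
$$\mathbb E|e_t|\lesssim\rho_t+\frac h{\alpha B}.\tag{10}$$

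Fix $t\ge2$. Let $\xi^j=(\xi_t^{1,j},\dots,\xi_t^{K,j})$, and draw an independent copy of each $\xi^j$. Let $U^{(j)}$ be the value of $U_t$ when $\xi^j$ is replaced by its copy, with earlier iterations unchanged. Define $U^{(jk)}$ by replacing both $\xi^j$ and $\xi^k$.

**Stability.** We first show that
$$\|U_t-U^{(j)}\|\lesssim h/B.\tag{11}$$
Let $\tilde u^i$ be the components of $U^{(j)}$, so that $\tilde u^0=u_t^0$. We pass from $u_t^i$ to $\tilde u^i$ in (1) by two changes.

First, replace the input $u_t^{i-1}$ by $\tilde u^{i-1}$. Both are independent of the level-$i$ samples, so this costs at most $L_f\|u_t^{i-1}-\tilde u^{i-1}\|$.

Second, exchange the $j$-th sample at level $i$. The means cancel, leaving $1/B$ times the difference of two terms of the form (4). Each has norm $\lesssim h$, because $(U^{(j)},U_{t-1})$ has the same law as $(U_t,U_{t-1})$. Induction on $i$ proves (11).

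**Decomposition.** Let $\delta_j(y)=G(y;\xi^j)-G(y)$ and $Z_j=\delta_j(U^{(j)})-\beta\delta_j(U_{t-1})$. Then $e_t=\beta e_{t-1}+m_t+R_t$, where
$$m_t=\frac1B\sum_jZ_j,\qquad R_t=\frac1B\sum_j\big[\delta_j(U_t)-\delta_j(U^{(j)})\big].$$

**The centered term.** The sample $\xi^j$ enters neither $U^{(j)}$ nor $U_{t-1}$. Hence integrating $Z_j$ over $\xi^j$ gives zero, and $\|Z_j\|\lesssim h$ as in (4). In particular, the $m_t$ are orthogonal across iterations.

For $k\ne j$, let $Z_j'$ be $Z_j$ with $U^{(jk)}$ in place of $U^{(j)}$. It does not involve $\xi^k$, so $\mathbb E\langle Z_j',Z_k\rangle=0$. The pair $(U^{(j)},U^{(jk)})$ is independent of $\xi^j$ and has the law of $(U_t,U^{(k)})$. Thus (6) and (11) give $\|Z_j-Z_j'\|\lesssim h/B$, and
$$\mathbb E\langle Z_j,Z_k\rangle=\mathbb E\langle Z_j-Z_j',Z_k\rangle\lesssim h^2/B .$$
Expanding the square yields $\|m_t\|^2\lesssim h^2/B$.

**The remainder.** Changing one factor at a time writes $G(U_t;\xi^j)-G(U^{(j)};\xi^j)$ as $\sum_iP_iA_iQ_i$. Here $P_i$ and $Q_i$ are products of sampled Jacobians at the levels below and above $i$, and
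$$A_i=\nabla f_i(u_t^{i-1};\xi_t^{i,j})-\nabla f_i(\tilde u^{i-1};\xi_t^{i,j}).$$
Each Jacobian is evaluated at a point determined by earlier iterations and by the samples and copies of lower levels. Integrating from the top level downwards therefore gives
$$\|P_i\|\le M^{i-1},\qquad\|A_iQ_i\|\le L_JM^{K-i}\|u_t^{i-1}-\tilde u^{i-1}\| .$$
By Cauchy–Schwarz, (11) and the Lipschitz continuity of $G$, we get $\mathbb E|R_t|\lesssim h/B$. The same downward integration at $t=1$ gives $\mathbb E|e_1|\le2M^K$.

Unrolling $e_t=\beta e_{t-1}+m_t+R_t$ now proves (10). With the parameters of part (ii), the extra term is $2C/B_1\le2CT^{-1/2}$. $\blacksquare$

### B.2 Part (b)

Let $B=B_1$ and $\mathcal X=[0,1]$, and let $\xi$ be a uniform random sign. Fix smooth compactly supported functions $p$ and $q$ with $p(x)=1+x$ on $[0,1]$ and $q(b)=b^2/2$ on $[-3,3]$. Define
$$f_1(x;\xi)=(x,\ \xi p(x)),\qquad f_2(a,b)=q(b)-\frac a{2B},$$
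with no noise at the second level. Assumptions 1–4 hold with absolute constants. We have $F(x)=-x/(2B)$, and so $\mathcal F(x)=(1-x)/(2B)$.

**The algorithm minimizes a different function.** First consider the run in which $q(b)=b^2/2$ for all $b$. Let $\bar\xi_t$ be the batch mean, let $b_t$ be the second coordinate of $u_t^1$, and put $c_t=p(x_t)-\beta p(x_{t-1})$. Updates (1) and (2) become
$$b_t-\beta b_{t-1}=\bar\xi_tc_t,\qquad v_t-\beta v_{t-1}=\bar\xi_t(b_t-\beta b_{t-1})-\frac\alpha{2B}=\bar\xi_t^{\,2}c_t-\frac\alpha{2B}.$$
Thus $v_t$ is the estimator of Lemma 3, with input $x_t$ and the single sample $\bar\xi_t$, for
$$\phi(x;\bar\xi)=\bar\xi^{\,2}(1+x)-\frac1{2B}.$$
Since $\mathbb E\bar\xi^{\,2}=1/B$, the mean of this map is $H'(x)$, where $H(x)=(x+x^2)/(2B)$.

The lemma applies with $s=2$, $\ell=1$ and $\gamma=\eta$, because $|v_1-H'(x_1)|=|\bar\xi_1^{\,2}-1/B|(1+x_1)\le2$ for every $B_0$. Inequality (9), applied to $H$, shows that the expected Frank-Wolfe gap of $H$ tends to zero. That gap equals $xH'(x)\ge x/(2B)$. Hence $\mathbb E x_\tau\to0$ and $\mathbb E[\mathcal F(x_\tau)]\to1/(2B)$.

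**The cutoff in $q$ has no effect.** In the run above,
$$b_t=\beta^{t-1}b_1+\sum_{k=2}^t\beta^{t-k}\bar\xi_kc_k .$$
Here $|b_1|\le2$ and $|c_k|\le\eta+2\alpha$, and $c_k$ is determined before $\bar\xi_k$ is drawn. The Azuma–Hoeffding inequality states that martingale differences with $|X_k|\le a_k$ satisfy $\mathbb P(|\sum_k X_k|\ge1)\le2\exp(-1/(2\sum_k a_k^2))$. Therefore
$$\mathbb P\Big(\max_{t\le T}|b_t|>3\Big)\le2T\exp\left(-\frac\alpha{2(\eta+2\alpha)^2}\right)\to0 .$$
Outside this event, the run coincides with the run for the actual $q$. Since $\mathcal F$ is bounded, the limit is unchanged. $\blacksquare$

**Remark:** The case $B_0=B_1=1$ and $x_1=0$ can be checked by hand. There $|b_t|\le1$, $v_t=1/2$ and $x_t=0$ for all $t$. The gap is exactly $1/2$ for every choice of $\eta$, $\alpha$ and $T$.
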